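\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\def\qed{{\hfill $\Box$ \bigskip}}
\def\pf{\noindent{\bf Proof.} }
\def\R{{\mathbb R}}
\def\II{{\mathcal I}}
\def\EE{{\mathcal E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\bf On the Asymptotic Normality of the Maximum Likelihood
Estimators for the Truncated Regression Model and the Tobit Model
without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2008) proved that the conditional maximum likelihood (ML)
estimators for the truncated regression model and the Tobit model are
asymptotically normal when $E(x_tx_t')$ is finite and nonsingular. We
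remove the moment condition. For every distribution of $K$ linearly
independent regressors, the studentized ML estimator is asymptotically
standard normal unless the coefficient vector lies in an exceptional set
of Hausdorff dimension at most $K-1$. This bound is attained in both
models. We also determine when finite Fisher information yields the
classical root-$n$ limit: always under truncation, and exactly under an
additional tail condition in the Tobit model.
\end{abstract}

\noindent{\bf Running Title:} Truncated and Tobit regression without
moment conditions

\section{Introduction}

In a linear regression with normal errors, $t$-ratios are valid whatever
the distribution of the regressors. When the response is truncated or
censored, the usual theory for i.i.d.\ data asks for regressors with
finite variance. This excludes, for instance, firm or city sizes that
follow Zipf's law. We study what remains true when nothing is assumed
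about the tails of the regressors. We begin with the two models.

Throughout, $\phi$ and $\Phi$ are the standard normal density and
distribution function, $\lambda=\phi/(1-\Phi)$, $v^+=\max(v,0)$, and
$|\cdot|$ is the Euclidean norm of a vector or matrix. Symmetric matrices
are ordered in the positive semidefinite sense, and square roots are
symmetric. The constant $C$ may change from line to line.

\subsection{Truncated Regression Model}

{\bf Assumption 1.} The pairs $(y_t^*,x_t)$ are i.i.d., with
\begin{equation}
y_t^*=x_t'\beta_0+\epsilon_t,\qquad \epsilon_t\mid x_t\sim N(0,\sigma_0^2).
\end{equation}
The law $G$ of $x_t\in\R^K$ does not depend on the parameters, and
$P(x_t'a\ne0)>0$ for every $a\neq0$.

\medskip\noindent
{\bf Assumption 2.} For a known constant $c$, the sample
$(y_t,x_t)$, $t\le n$, arises in one of two ways:
(A) it consists of the first $n$ pairs with $y_t^*>c$; or
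(B) it is i.i.d., $x_t\sim G$, and $y_t$ given $x_t$ has the law of
$y^*_t$ given $x_t$ and $y_t^*>c$.

\medskip
The rank condition in Assumption 1 is necessary for identification.
Under either scheme the sample is i.i.d., and expectations involving
$x_t$ refer to its law in the sample. Put $\delta=\beta/\sigma$,
$\gamma=1/\sigma$ and $\theta=(\delta',\gamma)'\in\R^K\times(0,\infty)$.
The log conditional likelihood is
\begin{equation}
L_n(\theta)=\sum_{t=1}^n\Big\{\log\big[\gamma\phi(\gamma y_t-x_t'\delta)\big]
-\log\big[1-\Phi(\gamma c-x_t'\delta)\big]\Big\}.
\end{equation}

Hayashi (2000) conjectured that the ML estimator is asymptotically normal
when $E(x_tx_t')$ is finite and nonsingular, and Wang (2008) proved this.
Daskalakis, Gouleakis, Tzamos and Zampetakis (2019) obtained finite-sample
error bounds for general truncation sets, under conditions on the design
that include a lower bound on survival probabilities. For generalized
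linear models with random regressors, Pupashenko, Ruckdeschel and Kohl
(2015) derived $L_2$-differentiability from finiteness and continuity
conditions on the Fisher information.

\subsection{Tobit Model}

{\bf Assumption 1$'$.} Assumption 1 holds, and we observe $x_t$ and
$y_t=\max(y_t^*,c)$ for $t\le n$.

\medskip
With $D_t=1\{y_t=c\}$, the log conditional likelihood is
\begin{equation}
L_n(\theta)=\sum_{t=1}^n\Big\{(1-D_t)\log\big[\gamma\phi(\gamma y_t-x_t'\delta)\big]
+D_t\log\Phi(\gamma c-x_t'\delta)\Big\}.
\end{equation}

Amemiya (1973) treated bounded fixed regressors, and Wang (2008) treated
random regressors with finite second moments. Later work covers stationary
dynamic models (de Jong and Herrera, 2011), penalized estimation in high
dimension (Jacobson and Zou, 2022), and dynamic models with a root near
unity (Bykhovskaya and Duffy, 2025). In the last paper the normalized
information has a random limit, but more than four moments are assumed.
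We know of no limit theorem for either model that allows an arbitrary
regressor distribution.

To state our results, write $J_n(\theta)=-\nabla^2L_n(\theta)$ and
$\II_n=E[J_n(\theta_0)\mid x_1,\dots,x_n]$. By the conditional information
equality (Hayashi, 2000; Wang, 2008), $\II_n$ is also the conditional
variance of the score. The Fisher information $\II=E\,\II_1$ need not be
finite.

\begin{defn}\label{def}
The point $\theta_0$ is \emph{regular} if $L_n$ has a unique maximizer
$\hat\theta$ with probability tending to one, and the following hold.
\begin{enumerate}
\item[(a)] $J_n(\hat\theta)^{1/2}(\hat\theta-\theta_0)\to_d N(0,I)$ and
$2[L_n(\hat\theta)-L_n(\theta_0)]\to_d\chi^2_{K+1}$.
\item[(b)] For each $r\ne0$, the $t$-ratio
$r'(\hat\beta-\beta_0)/\mathrm{se}(r'\hat\beta)$ tends in law to $N(0,1)$.
The standard error is obtained from $J_n(\hat\theta)^{-1}$ by the delta method.
\item[(c)] $n\II_n^{-1}$ converges a.s.\ to a nonrandom, possibly singular,
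matrix $\Sigma$, and $\sqrt n(\hat\theta-\theta_0)\to_dN(0,\Sigma)$.
\end{enumerate}
\end{defn}

Our main result is that, in both models and for every $G$, $c$ and
$\sigma_0$, the vectors $\beta_0$ for which $\theta_0$ is not regular form
a set of Hausdorff dimension at most $K-1$. In particular this set is
Lebesgue null. It can contain a hyperplane, so the bound is sharp. We
also give explicit conditions under which a given point is regular. They
hold whenever $E|x_t|^2<\infty$, so Wang's asymptotic normality results
are included. All limits are pointwise in $\theta_0$; no uniformity is
claimed.

The difficulty is that one observation can carry a fixed share of the
information, so Lindeberg's condition may fail. Such an observation does
no harm if its latent mean is far above $c$, because its score is then
almost normal. We show that, for most $\beta_0$, the other influential
observations are negligible. Results valid at almost every parameter have
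a long history (Jeganathan, 1982; Le Cam and Yang, 2000). Those results
start from a differentiability property or a quadratic expansion of the
likelihood, and here that expansion is the main thing to be proved.

Section 2 treats the truncated regression model and develops the
arguments common to both models. Section 3 treats the Tobit model. We use
the following known results.

\begin{prop}\label{concave}
{\bf (Monotonicity and concavity)} The function
$\lambda'(v)=\lambda(v)[\lambda(v)-v]$ is strictly increasing with values
in $(0,1)$ (Sampford, 1953). The Tobit log likelihood is concave in
$\theta$ (Olsen, 1978). The truncated log likelihood is concave in
$(\beta/\sigma^2,1/\sigma^2)$, the natural parameter of an exponential
family (see Orme and Ruud, 2002).
\end{prop}

\begin{prop}\label{frostman}
{\bf (Frostman's lemma; Mattila, 1995, Theorem 8.8)} If a Borel set in
$\R^K$ has Hausdorff dimension greater than $d>0$, then it contains the
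compact support of a nonzero Borel measure $\mu$ such that
$\mu(B)\le r^d$ for every ball $B$ of radius $r$.
\end{prop}

\begin{prop}\label{wald}
{\bf (Wald, 1949; see the proof of Theorem 5.14 in van der Vaart, 1998)}
Let $m_t(\cdot)$ be i.i.d.\ random continuous functions on a compact set
$T\subset\R^{K+1}$. If $E\sup_T m_1^+<\infty$ and $Em_1(\theta)<0$ on $T$,
then $\sup_T\sum_{t\le n}m_t<0$ with probability tending to one.
\end{prop}

\section{Asymptotic Normality for the Truncated Regression Model}

Put $v_t=(c-x_t'\beta_0)/\sigma_0$, and in this section let
\[
w(v)=1-\lambda'(v),\qquad g(v)=(1+v^+)^{-1}.
\]

\begin{thm}\label{main1}
Suppose Assumptions 1 and 2 hold, and fix $c$ and $\sigma_0$.
\begin{enumerate}
\item[(i)] For every $G$ there is a Borel set $\EE\subset\R^K$ of Hausdorff
dimension at most $K-1$ such that $\theta_0$ is regular whenever
$\beta_0\notin\EE$.
\item[(ii)] A given $\theta_0$ is regular if
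\begin{equation}\label{F}
E\big[w(v_t)|x_t|^2\,1\{v_t\ge-L\}\big]<\infty\quad\text{for every }L>0.
\end{equation}
In particular it is regular if $\II$ is finite.
\item[(iii)] There is a law $G$ for which no $\beta_0$ with $\beta_{0K}=0$
gives a regular point. At each such point the $t$-ratio $\hat t$ of
$\beta_K$ satisfies $P(\hat t<-C)\to0$ for some finite $C$.
\end{enumerate}
\end{thm}

The proof uses three lemmas. It is convenient to make the affine change
of parameter
\[
u=(a',s)',\qquad a=\delta-\gamma\beta_0,\qquad s=\gamma\sigma_0-1,
\]
which sends $\theta_0$ to $0$. Unless stated otherwise, $J_n$ and $\II_n$
are taken with respect to $u$. Put
\[
e_t=\frac{y_t-x_t'\beta_0}{\sigma_0},\quad v_t(u)=(1+s)v_t-x_t'a,\quad
p_t=\begin{bmatrix}x_t\\-e_t\end{bmatrix},\quad
q_t=\begin{bmatrix}x_t\\-v_t\end{bmatrix},\quad
\iota=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The score at $0$ is $S_n=\sum_t(\xi_tx_t',\zeta_t)'$, where
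$\xi_t=e_t-\lambda(v_t)$ and $\zeta_t=1-e_t^2+v_t\lambda(v_t)$. Also
\begin{equation}\label{Jtr}
J_n(u)=\sum_{t=1}^n\Big\{p_tp_t'+(1+s)^{-2}\iota\iota'
-\big[1-w(v_t(u))\big]q_tq_t'\Big\}.
\end{equation}
The conditional law of $(\xi_t,\zeta_t)$ depends on $x_t$ only through
$v_t$. We write $E_v$ for expectation given $v_t=v$.

\begin{lemma}\label{P}
The following properties hold.
\begin{enumerate}
\item[(P1)] $w$ is continuous and strictly decreasing, with values in
$(0,1)$. Both $v^2w(v)$ and $v^2[1-w(-v)]$ have finite limits as $v\to\infty$.
\item[(P2)] $g=1$ on $(-\infty,0]$, and
$\sup_{v\ge-L}w(v+\eta/g(v))/w(v)<1$ for all $\eta,L>0$.
\item[(P3)] For each $v$, the pair $(\xi,\zeta)$ has mean zero and a
nonsingular covariance matrix, and
\[
w(v)\le E_v\xi^2\le Cw(v),\qquad E_v\xi^4\le Cg(v)^2w(v),\qquad E_v\zeta^4\le C.
\]
\item[(P4)] As $v\to-\infty$, $\xi$ can be coupled with a standard normal
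variable so that their $L^2$ distance tends to zero.
\end{enumerate}
Moreover $w(v)(1+v^+)^2$ is bounded above and away from zero.
\end{lemma}

\pf Given $v$, the variable $e$ is standard normal conditioned to exceed
$v$. We have $\xi=e-E_ve$, $\zeta=E_ve^2-e^2$ and $E_v\xi^2=w(v)$. The
covariance matrix is nonsingular because $1,e,e^2$ are linearly independent.

For $v\le1$ the density of $e$ is at most $C\phi$, so all moments are
bounded. For $v\ge1$ the density of $V=v(e-v)$ is proportional to
$\exp(-z-z^2/(2v^2))$ on $z>0$. Each moment of $V$ is therefore bounded
and tends to that of a standard exponential variable as $v\to\infty$. Since
\[
e=v+V/v,\qquad e^2=v^2+2V+V^2/v^2,
\]
we get $v^2w(v)\to1$, $E_v\xi^4\le Cv^{-4}$ and $E_v\zeta^4\le C$. This
proves (P3) and the last assertion. It also shows that
$\lambda(v)-v\to0$.

Property (P1) now follows from Proposition \ref{concave} and
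$\lambda'(-v)\sim v\phi(v)$. The ratio in (P2) is continuous, is less than
$1$, and tends to $(1+\eta)^{-2}$. Finally, as $v\to-\infty$, $\xi$ tends
in law to $N(0,1)$ with bounded fourth moments, which gives (P4). \qed

By (P3), $\II$ is finite if and only if $E[w(v_t)|x_t|^2]<\infty$. Define
\begin{equation}\label{R}
\begin{gathered}
A_n=nI+\sum_{t=1}^n w(v_t)x_tx_t',\qquad h_t=(x_t'A_n^{-1}x_t)^{1/2},\\
R_n(M)=\sum_{t=1}^nh_t^2\big[w(v_t-Mh_t)-w(v_t+Mh_t)\big].
\end{gathered}
\end{equation}
Each summand of $R_n(M)$ is nonnegative and nondecreasing in $h_t$, and
\begin{equation}\label{trace}
\sum_{t=1}^nw(v_t)h_t^2\le K .
\end{equation}
The quantity $R_n(M)$ measures how much the information changes over the
range of the estimation error. Deriving asymptotic normality from
continuity of the information on this scale is an idea of Sweeting (1980)
and Fahrmeir and Kaufmann (1985).

\begin{lemma}\label{crit}
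If $R_n(M)\to_p0$ for every integer $M\ge1$, then $\theta_0$ is regular.
\end{lemma}

\pf \emph{Step 1: the information.} Let
$\II^{(L)}=E[\II_1 1\{|x_1|\le L\}]$. By (P3) and the rank condition, the
kernels of these matrices decrease to $\{0\}$, so $\II^{(L)}$ is positive
definite for large $L$. By the strong law, $\II_n\ge nI/C$ eventually,
a.s. Property (P3) also gives
\[
u'\II_nu\le C\sum_tw(v_t)(x_t'a)^2+Cns^2,\qquad
\sum_tw(v_t)(x_t'a)^2\le2u'\II_nu+Cns^2 .
\]
With $Q_n=\mathrm{diag}(A_n,n)$, it follows that eventually, a.s.,
\begin{equation}\label{compare}
C^{-1}Q_n\le\II_n\le CQ_n .
\end{equation}

The matrices $\Sigma_L=(\II^{(L)})^{-1}$ decrease to a limit $\Sigma$. For
fixed $b$, the strong law gives $\limsup nb'\II_n^{-1}b\le b'\Sigma b$.
For $L'\le L$ we have $b'\Sigma_L\II^{(L')}\Sigma_Lb\le b'\Sigma_Lb$.
Letting $L\to\infty$ and then $L'\to\infty$ shows that $z=\Sigma b$
satisfies $E[z'\II_1z]\le b'\Sigma b$. Hence
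\[
\liminf nb'\II_n^{-1}b\ge\lim\big(2b'z-z'\II_nz/n\big)\ge b'\Sigma b
\quad\text{a.s.}
\]
Thus $n\II_n^{-1}\to\Sigma$ a.s.

Every subsequence has a further subsequence along which $R_n(M)\to0$ a.s.\
for all $M$. By bounded convergence it suffices to prove the limits in
Definition \ref{def} along this subsequence, conditionally on the
regressors. So from now on the regressors are fixed, (\ref{compare})
holds, and $R_n(M)\to0$ for all $M$.

\emph{Step 2: the score.} If $v_t\ge-L$ and $h_tg(v_t)>\eta$, then (P2) gives
$w(v_t)\le C_{\eta,L}[w(v_t)-w(v_t+h_t)]$. The sum of $w(v_t)h_t^2$ over
these $t$ is thus at most $C_{\eta,L}R_n(1)$. We can therefore choose
$\eta_n\to0$ and $\ell_n\to\infty$ so slowly that $n\eta_n^2\to\infty$ and
the partition
\[
T_1=\{t:h_tg(v_t)\le\eta_n\},\quad T_2=\{t\notin T_1:v_t\ge-\ell_n\},\quad
T_3=\{t\notin T_1:v_t<-\ell_n\}
\]
satisfies
\begin{equation}\label{classes}
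\sum_{T_2}w(v_t)h_t^2\to0,\qquad \sum_{T_3}h_t^2\le\frac K{w(0)},\qquad
\#T_3\le\frac{K}{w(0)\eta_n^2}=o(n).
\end{equation}
The last two bounds come from (\ref{trace}).

Take any vectors $d_n=(a_n',s_n)'$ with $d_n'\II_nd_n=1$, and put
$b_t=x_t'a_n$. By (\ref{compare}), $|b_t|\le Ch_t$ and $|s_n|\le Cn^{-1/2}$.
By (P3) and (\ref{classes}), $d_n'S_n$ differs by $o(1)$ in $L^2$ from
\[
\Big(\sum_{T_1}b_t\xi_t+s_n\sum_{T_1\cup T_2}\zeta_t\Big)+\sum_{T_3}b_t\xi_t .
\]
The two parts are independent and their variances add up to $1+o(1)$. In
the first part, the fourth moments of the contributions of the individual
observations sum to at most $C(\eta_n^2+n^{-1})$, by (P3) and
(\ref{trace}). So Lyapunov's theorem applies along any subsequence on
which its variance converges. By (P4) and (\ref{classes}), the second part
can be coupled with a centered normal variable at $L^2$ distance $o(1)$.
Hence $d_n'S_n\to_dN(0,1)$, and so $\II_n^{-1/2}S_n\to_dN(0,I)$.

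\emph{Step 3: continuity of the Hessian.} Let $u'Q_nu\le M^2$ and
$k_t=\max(h_t,|v_t|/\sqrt n)$. Then $q_t'Q_n^{-1}q_t\le2k_t^2$ and
$|v_t(u)-v_t|\le2Mk_t$. Split the sum in (\ref{Jtr}) according to which
term attains the maximum in $k_t$. With $\rho=2M/\sqrt n$, this gives
\begin{align*}
&\big|Q_n^{-1/2}[J_n(u)-J_n(0)]Q_n^{-1/2}\big|\\
&\qquad\le 2R_n(2M)+2\sup_vv^2\big|w(v-\rho v)-w(v+\rho v)\big|+O(n^{-1/2}).
\end{align*}
The supremum tends to zero with $\rho$: use uniform continuity for bounded
$v$, and the limits in (P1) for large $|v|$.

\emph{Step 4: the Hessian at the true value.} By (\ref{Jtr}),
\[
J_n(0)-\II_n=-\sum_t\begin{bmatrix}0&\xi_tx_t\\ \xi_tx_t'&\zeta_t\end{bmatrix}.
\]
After multiplication by $Q_n^{-1/2}$ on both sides, this matrix has mean
square norm at most $C/n$, by (P3) and (\ref{trace}).

\emph{Step 5: conclusion.} By Steps 3 and 4, the Hessian of $L_n$ with
respect to $z=\II_n^{1/2}u$ is $-I+o_p(1)$, uniformly on bounded sets. Its
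gradient at $0$ is $\II_n^{-1/2}S_n=O_p(1)$. So, with probability tending
to one, $L_n$ has a strict local maximizer $\hat u$ with
\[
\II_n^{1/2}\hat u=\II_n^{-1/2}S_n+o_p(1),\qquad
2[L_n(\hat u)-L_n(0)]=|\II_n^{-1/2}S_n|^2+o_p(1).
\]
By Proposition \ref{concave} it is the unique global maximizer. Moreover
$\hat J=J_n(\hat u)$ satisfies $\II_n^{-1/2}\hat J\II_n^{-1/2}\to_pI$.
Returning to the parameter $\theta$ changes these normalized quantities
only by nonrandom orthogonal transformations. Together with Step 1 this
proves (c) and the second half of (a).

For the first half of (a), in either parameterization, use
\begin{equation}\label{sqrt}
\big|\hat J^{1/2}\II_n^{-1/2}-I\big|\le
\big|\hat J^{-1/2}(\hat J-\II_n)\II_n^{-1/2}\big|\to_p0
\end{equation}
(compare Mathias, 1997). To check the inequality, write both matrices in
an orthonormal eigenbasis of $\hat J$ on the left and one of $\II_n$ on
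the right, with eigenvalues $\mu_i^2$ and $\nu_j^2$. Each entry of the
first matrix is $\mu_i/(\mu_i+\nu_j)$ times that of the second.

Finally, $\beta=\beta_0+\sigma_0a/(1+s)$, so the $t$-ratio in (b) equals
$d'\hat u/(\hat d'\hat J^{-1}\hat d)^{1/2}$, where $d=(r',0)'$ and
$\hat d=d-\iota\,d'\hat u/(1+\hat s)$. Put $\|d\|^2=d'\II_n^{-1}d$. Then
$d'\hat u/\|d\|\to_dN(0,1)$ and $\|\iota\|=O(n^{-1/2})$. Hence
$\|\hat d-d\|=o_p(\|d\|)$, and (b) follows. \qed

The next lemma is the main step. It is deterministic, and its bound does
not depend on the regressors. Bounding leverages by increments of a log
determinant is familiar from Lai and Wei (1982). Here the increments are
taken in the parameter, one spatial scale at a time.

\begin{lemma}\label{geom}
Let $x_1,\dots,x_n\in\R^K$ be arbitrary, and let $W_t:\R\to[0,1]$ be
nonincreasing. Define $A(\beta)$, $h_t(\beta)$ and $R(\beta,M)$ as in
(\ref{R}), with $W_t$ in place of $w$ and $(c-x_t'\beta)/\sigma_0$ in
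place of $v_t$. Let $0<\alpha\le1$, and let $\mu$ be a compactly supported
Borel measure giving mass at most $r^{K-1+\alpha}$ to every ball of radius
$r$. Then
\[
\int\min\{R(\beta,M),1\}\,\mu(d\beta)\le Cn^{-\alpha/2},
\]
where $C$ depends only on $K$, $M$, $\alpha$, $\sigma_0$ and the support of $\mu$.
\end{lemma}

\pf Discard the zero vectors and divide the others among the $2^K$ closed
orthants. Deleting from $A(\beta)$ the terms of the other orthants, while
keeping $nI$, can only increase each $h_t$. It is therefore enough to
treat one orthant. After reflecting coordinates, we may assume that all
$x_t$ have nonnegative entries. Then $A(\beta)$ is nondecreasing in each
coordinate of $\beta$.

Let $r$ range over the numbers $2^{-j}<n^{-1/2}$. Since
$h_t\le|x_t|/\sqrt n$, each $t$ satisfies
\begin{equation}\label{scale}
r|x_t|<h_t(\beta)\le2r|x_t|
\end{equation}
for exactly one such $r$. Let $R^{(r)}(\beta)$ be the contribution of these
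$t$ to $R(\beta,M)$. For positive definite $A$ put
\[
f_r(A)=\log\det(I+4r^{-2}A^{-1}),\qquad F_r(\beta)=f_r(A(\beta)).
\]
The function $f_r$ is nonincreasing in $A$. So $F_r$ is nonincreasing in
each coordinate, and $0\le F_r\le K\log(1+4/(nr^2))$. Let
$m=\lceil2M\sigma_0\rceil$, $\mathbf 1=(1,\dots,1)'$ and
$\beta^\pm=\beta\pm mr\mathbf 1$. We claim that
\begin{equation}\label{key}
\min\{R^{(r)}(\beta),1\}\le4\big[F_r(\beta^-)-F_r(\beta^+)\big].
\end{equation}

To prove this, let
$\Delta=\sum[W_t(v_t-Mh_t)-W_t(v_t+Mh_t)]x_tx_t'$, evaluated at $\beta$
and summed over the $t$ satisfying (\ref{scale}). For these $t$ we have
$mr\,x_t'\mathbf 1/\sigma_0\ge2Mr|x_t|\ge Mh_t$. Hence $B=A(\beta^-)$
satisfies
\[
B\le A(\beta),\qquad B+\Delta\le A(\beta^+).
\]
Put $\rho=\tr(B^{-1}\Delta)$. By (\ref{scale}),
\[
\rho\ge\tr\big(A(\beta)^{-1}\Delta\big)=R^{(r)}(\beta)\ge r^2\tr\Delta .
\]
Let $\tau=1/\max(\rho,1)$. For positive semidefinite $X$ one has
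$\log(1+\tr X)\le\log\det(I+X)\le\tr X$. Therefore
\begin{align*}
F_r(\beta^-)-F_r(\beta^+)&\ge f_r(B)-f_r(B+\tau\Delta)\\
&=\log\det(I+\tau B^{-1}\Delta)-\log\det\big(I+\tau(B+4r^{-2}I)^{-1}\Delta\big)\\
&\ge\log(1+\tau\rho)-\tfrac14\tau r^2\tr\Delta\\
&\ge\tfrac12\tau\rho-\tfrac14\tau\rho=\tfrac14\min(\rho,1).
\end{align*}
This proves (\ref{key}).

Now partition $\R^K$ into the cubes $rk+[0,r)^K$, $k\in\mathbb Z^K$. Each
has $\mu$-measure at most $Cr^{K-1+\alpha}$. On the cube with index $k$,
the bracket in (\ref{key}) is at most
\[
F_r\big(r(k-m\mathbf 1)\big)-F_r\big(r(k+(m+1)\mathbf 1)\big).
\]
Along a diagonal $\{k+j\mathbf 1:j\in\mathbb Z\}$ these nonnegative terms
telescope, and their sum is at most $(2m+1)\sup F_r$. At most $Cr^{1-K}$
diagonals contain a cube that meets the support of $\mu$. Thus
\[
\int\min\{R^{(r)},1\}\,d\mu\le Cr^\alpha\log\big(1+4/(nr^2)\big).
\]
Summing over $r=2^{-j}<n^{-1/2}$ proves the lemma. \qed

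\noindent{\bf Proof of Theorem \ref{main1}.}
\emph{Part (i).} Under scheme (A), take the first $N$ population pairs
$(x_t,\epsilon_t)$ and put $W_t(v)=1\{\epsilon_t>\sigma_0v\}w(v)$. Under
scheme (B), take the first $N$ regressors and put $W_t=w$. In both cases
the law of these objects does not depend on $\beta$. Let $A_N^*(\beta)$
and $R_N^*(\beta,M)$ be the corresponding quantities in Lemma \ref{geom}.
With $N_k=\lceil\exp\sqrt k\,\rceil$, define the Borel set
\[
\EE=\Big\{\beta:\ \sum_kE\min\{R^*_{N_k}(\beta,M),1\}=\infty
\text{ for some integer }M\ge1\Big\}.
\]
Since $\sum_kN_k^{-\alpha/2}<\infty$, Lemma \ref{geom} and Fubini's theorem
give $\mu(\EE)=0$ for all $\alpha$ and $\mu$ allowed there. By Proposition
\ref{frostman}, $\EE$ has dimension at most $K-1$.

Let $\beta_0\notin\EE$. We must pass from the sequence $N_k$ to all sample
sizes. Put $\pi=P(y_t^*>c)$ under (A) and $\pi=1$ under (B). Fix
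$0<\eta<1/2$. Let $m=\lceil(1+2\eta)n\rceil$, and let $N$ be the smallest
$N_k$ with $\pi N_k\ge(1+\eta)n$. Since $N_{k+1}/N_k\to1$, we have
$\pi N/n\to1+\eta$. So, with probability tending to one, between $n$ and
$m$ of the first $N$ units are retained, and
$A_N^*(\beta_0)\le(2/\pi)A_m$.

The matrix $A_m$ is the sum of the i.i.d.\ matrices $I+w(v_t)x_tx_t'$. By
symmetry,
\[
E\tr\big[A_m^{-1}(A_m-A_n)\big]=K(m-n)/m .
\]
If this trace is at most $3/4$, then $A_m\le4A_n$. Fix an integer
$\kappa\ge(8/\pi)^{1/2}$. By Markov's inequality, outside an event of
probability $3K\eta+o(1)$, the first $N$ units include the whole sample and
$A_N^*(\beta_0)\le\kappa^2A_n$. For a retained unit and $d\ge0$,
\[
W_t(v_t-d)-W_t(v_t+d)\ge w(v_t-d)-w(v_t+d).
\]
Outside that event we therefore have
$R_n(M)\le\kappa^2R_N^*(\beta_0,\kappa M)$, and the right side tends to
zero in probability. As $\eta$ is arbitrary, $R_n(M)\to_p0$, and Lemma
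\ref{crit} applies.

\medskip
\emph{Part (ii).} If $v_t<-L<0$, then $h_t\le w(0)^{-1/2}$, because
$w(v_t)h_t^2\le1$. By (\ref{trace}), such terms contribute at most
\[
\frac{K}{w(0)}\Big[1-w\big(-L+Mw(0)^{-1/2}\big)\Big]
\]
to $R_n(M)$, which is small for large $L$.

For the other terms put $d_t=M|x_t|/\sqrt n$, so that $Mh_t\le d_t$. By
(\ref{F}) and the last assertion of Lemma \ref{P}, the variable
$1\{v_t\ge-L\}|x_t|/(1+v_t^+)$ is square integrable. Hence
\begin{equation}\label{max}
P\big(d_t>(1+v_t^+)/2\text{ and }v_t\ge-L\text{ for some }t\le n\big)\to0 .
\end{equation}
Off this event, the terms with $v_t\ge-L$ sum to at most a nonnegative
random variable with mean
\begin{equation}\label{mean}
E\Big[|x_1|^2\big\{w(v_1-d_1)-w(v_1+d_1)\big\}\,
1\big\{v_1\ge-L,\ d_1\le(1+v_1^+)/2\big\}\Big].
\end{equation}
In this range $w(v_1-d_1)\le Cw(v_1)$. So (\ref{mean}) tends to zero by
(\ref{F}) and dominated convergence, and Lemma \ref{crit} applies.

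\medskip
\emph{Part (iii).} Define $G$ as follows. Choose $j$ uniformly from
$\{1,\dots,K\}$. If $j<K$, let $x$ be the $j$th unit vector. If $j=K$, let
$x$ be $X$ times the $K$th unit vector, where $X=\exp(1/U)$ and $U$ is
uniform on $(0,1)$. Let $\beta_{0K}=0$.

We first check consistency. The conditional density $f_\theta(y\mid x)$ is
at most $\gamma$ if $\gamma c\le x'\delta$, and otherwise it decreases on
$(c,\infty)$. Thus $f_\theta(y\mid x)\le\max\{\gamma,(y-c)^{-1}\}$. The
true conditional law of $y_t$ is one of finitely many truncated normal
laws. Hence $\log(f_\theta/f_{\theta_0})$ has an integrable upper envelope
on compact sets. Its mean is negative for $\theta\ne\theta_0$, by
identification. Apply Proposition \ref{wald} to small spheres around the
true value in the concave parameterization. It follows that a maximizer
$\hat\theta$ exists with probability tending to one and is consistent.

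Consider only the observations with $j=K$, labeled so that
$X_1>X_2>\cdots$. Under either scheme their $X$-values are an ordered
i.i.d.\ sample from the law of $X$, and their responses are i.i.d.\ and
independent of these values. For fixed $i$, the uniform order statistics
$(nU_{(i)},nU_{(i+1)})$ converge in law to a pair of a.s.\ distinct
positive variables. Consequently
\begin{equation}\label{sep}
\sum_{t>i}X_t/X_i\le n\exp\big(1/U_{(i+1)}-1/U_{(i)}\big)\to_p0 .
\end{equation}
Since $\partial\beta_K/\partial\delta_K=1/\gamma$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{tbound}
\hat t^{\,2}\le\hat\delta_K^2\,J_n(\hat\theta)_{KK}.
\end{equation}

Work on the event $\hat\delta_K<0$, and put $B_t=-\hat\delta_KX_t>0$ and
$\hat v=\hat\gamma c$. The function $\psi(v)=\lambda(v)-v$ is positive and
decreases to zero. The likelihood equation for $\delta_K$ is
$\sum_tX_t[\hat\gamma(y_t-c)-\psi(\hat v+B_t)]=0$. It implies
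\[
\hat\gamma(y_1-c)\le\psi(\hat v+B_1)+\psi(\hat v)\sum_{t>1}X_t/X_1 .
\]
As $y_1-c$ is positive with a fixed law, $B_1=O_p(1)$ on this event. By
(\ref{sep}), (\ref{tbound}) and (P1),
\[
\hat t^{\,2}\le\sum_tB_t^2w(\hat v+B_t)
\le\sup_{B>0}B^2w(\hat v+B)+o_p(1)\le C+o_p(1).
\]
Since $\hat t$ has the sign of $\hat\delta_K$, this proves (iii). \qed

\section{Asymptotic Normality for the Tobit Model}

We keep the notation of Section 2, including (\ref{R}) and condition
(\ref{F}), but now set
\[
w(v)=\lambda'(-v),\qquad g(v)=1+v^+ .
\]
Note that $w(v)\sim v\phi(v)$ as $v\to\infty$, so that $1-\Phi\le Cw$ on
$\R$. The score at $u=0$ is again $S_n=\sum_t(\xi_tx_t',\zeta_t)'$, now with
\[
\xi_t=(1-D_t)e_t-D_t\lambda(-v_t),\qquad
\zeta_t=(1-D_t)(1-e_t^2)+D_tv_t\lambda(-v_t).
\]
The observed information is a sum of positive semidefinite terms:
\begin{equation}\label{Jto}
J_n(u)=\sum_{t=1}^n\Big\{(1-D_t)\big[p_tp_t'+(1+s)^{-2}\iota\iota'\big]
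+D_tw(v_t(u))q_tq_t'\Big\}.
\end{equation}

\begin{lemma}\label{crit2}
Under Assumption 1$'$, properties (P1)--(P4) and Lemma \ref{crit} hold for
the Tobit model.
\end{lemma}

\pf Property (P1) is preserved when $w(v)$ is replaced by $1-w(-v)$, so it
follows from Lemma \ref{P}. The ratio in (P2) is continuous, is less than
$1$, and tends to $e^{-\eta}$.

Let $Z=\epsilon_t/\sigma_0$. Given $v_t=v$, the pair $(\xi,\zeta)$ is the
conditional expectation of $(Z,1-Z^2)$ given $\max(Z,v)$. It therefore has
mean zero and bounded fourth moments. It equals $(Z,1-Z^2)$ on $\{Z>v\}$,
which gives (P4) and the nonsingularity in (P3). Direct integration gives
$E_v\xi^2=1-\Phi(v)+\Phi(v)w(v)$, which lies between $w(v)$ and $Cw(v)$.
For $v\ge1$,
\[
E_v\xi^4=\int_v^\infty z^4\phi(z)\,dz+\Phi(v)\lambda(-v)^4\le Cv^3\phi(v).
\]
This proves (P3).

In the proof of Lemma \ref{crit}, Steps 1, 2 and 5 need no change. Step 3
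applies to (\ref{Jto}) because $0\le D_t\le1$. It remains to redo Step 4,
which we do for each block of $Q_n^{-1/2}[J_n(0)-\II_n]Q_n^{-1/2}$.

The upper left block is
\[
\sum_t[1-w(v_t)][\Phi(v_t)-D_t]\,A_n^{-1/2}x_tx_t'A_n^{-1/2}.
\]
On $T_1$ we have $h_t\le\eta_n$, since $g\ge1$. So the sum over $T_1$ has
mean square norm at most $\sum_{T_1}h_t^4[1-\Phi(v_t)]\le C\eta_n^2$. By
(\ref{classes}), the rest has mean norm at most
\[
2\sum_{T_2\cup T_3}h_t^2\Phi(v_t)[1-\Phi(v_t)]
\le C\sum_{T_2}w(v_t)h_t^2+C\Phi(-\ell_n)\to0 .
\]
For the other blocks, $\Phi(v)w(v)v^2$ and $\Phi(v)w(v)^2v^4$ are bounded, so
\[
E_v\big[(1-D)e+Dw(v)v\big]^2\le Cw(v),\qquad
E_v\big[(1-D)(1+e^2)+Dw(v)v^2\big]^2\le C .
\]
By (\ref{trace}), the off-diagonal and lower right blocks have mean square
norm at most $C/n$. \qed

\begin{thm}\label{main2}
Suppose Assumption 1$'$ holds, and fix $c$ and $\sigma_0$.
\begin{enumerate}
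\item[(i)] For every $G$ there is a Borel set $\EE\subset\R^K$ of Hausdorff
dimension at most $K-1$ such that $\theta_0$ is regular whenever
$\beta_0\notin\EE$.
\item[(ii)] A given $\theta_0$ is regular if (\ref{F}) holds and
\begin{equation}\label{T}
z^2\,P\big(|x_t|>z(1+v_t),\ v_t>0\big)\to0\qquad\text{as }z\to\infty .
\end{equation}
\item[(iii)] There is a law $G$ for which no $\beta_0$ with $\beta_{0K}=0$
gives a regular point. At each such point the $t$-ratio $\hat t$ of
$\beta_K$ satisfies $P(\hat t<-C)\to0$ for some finite $C$.
\end{enumerate}
\end{thm}

\pf \emph{Part (i).} The proof of Theorem \ref{main1}(i) for scheme (B)
applies, with Lemma \ref{crit2} in place of Lemma \ref{crit}.

\medskip
\emph{Part (ii).} Follow the proof of Theorem \ref{main1}(ii). The terms
with $v_t<-L$ are bounded as before. Statement (\ref{max}) follows from
(\ref{F}) for $-L\le v_t\le0$, and from (\ref{T}) for $v_t>0$. It remains
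to show that (\ref{mean}) tends to zero.

Where $d_1\le1/(1+v_1^+)$ we have $w(v_1-d_1)\le Cw(v_1)$, and dominated
convergence applies. The remaining range is
$1/(1+v_1^+)<d_1\le(1+v_1^+)/2$, which forces $v_1>0$. Put
\[
Y_t=1\{v_t>0\}\,|x_t|/(1+v_t^+).
\]
If $k\le1+v_1<k+1$ in this range, then $|x_1|^2\le n(k+1)^2$,
$v_1-d_1\ge k/2-1$ and $Y_1>\sqrt n/(M(k+1)^2)$. So this range contributes
at most
\[
\sum_{k\ge1}(k+1)^2\,w(k/2-1)\;nP\Big(Y_1>\frac{\sqrt n}{M(k+1)^2}\Big).
\]
By (\ref{T}), the factor $nP(\cdot)$ tends to zero for each $k$ and is at
most $C(k+1)^4$. Since $w$ has a Gaussian tail, the series tends to zero.

\medskip
\emph{Part (iii).} Use the law $G$ and the notation from the proof of
Theorem \ref{main1}(iii). Consistency follows as before, now from
$f_\theta\le\max(\gamma,1)$. Relations (\ref{sep}) and (\ref{tbound}) still
hold. On the event $\hat\delta_K<0$, the likelihood equation and
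(\ref{tbound}) read
\begin{align}
\sum_{D_t=0}B_t(\hat\gamma y_t+B_t)&=\sum_{D_t=1}B_t\lambda(-\hat v-B_t),\label{le}\\
\hat t^{\,2}&\le\sum_{D_t=0}B_t^2+\sum_{D_t=1}B_t^2w(\hat v+B_t).\label{tb}
\end{align}
Let $i$ be the smallest index with $D_i=0$. Then $i=O_p(1)$. So, with
probability tending to one, $|\hat v-\gamma_0c|\le1$ and
$\sum_{t>k}X_t\le X_k/2$ for all $k\le i$. In that case
\[
B\lambda(-\hat v-B)+B^2w(\hat v+B)\le C\min(B,1/B)\qquad(B>0).
\]
The numbers $B_1,\dots,B_i$ decrease at least geometrically, and
$\sum_{t>i}B_t\le B_i/2$. Hence both sums over $D_t=1$ are at most
$C(1+B_i)$. Since $\hat\gamma y_t\ge\hat v$, equation (\ref{le}) gives
\[
B_i^2\le\sum_{D_t=0}B_t^2\le C(1+B_i).
\]
Thus $B_i\le C$, and (\ref{tb}) gives $\hat t^{\,2}\le C$. \qed

Condition (\ref{T}) controls observations that are almost certain to be
censored. They add almost nothing to the Fisher information, but they can
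still constrain the estimator. The next theorem shows that (\ref{T}) is
exactly the condition needed.

\begin{thm}\label{iff}
Suppose Assumption 1$'$ holds and $\II$ is finite. Then
$\sqrt n(\hat\theta-\theta_0)\to_dN(0,\II^{-1})$ if and only if (\ref{T})
holds.
\end{thm}

\pf Sufficiency follows from Theorem \ref{main2}(ii), since
$\Sigma=\II^{-1}$.

For necessity we use the parameter $u$. Put $H_n=\sqrt n\,\hat u$,
$Z_n=\II^{-1}S_n/\sqrt n$ and $\|z\|^2=z'\II z$. Both $H_n$ and $Z_n$ tend
in law to $N(0,\II^{-1})$. The likelihood equations give
\begin{equation}\label{energy}
H_n'\II Z_n=\hat u'S_n=\int_0^1\hat u'J_n(\tau\hat u)\hat u\,d\tau .
\end{equation}
By (\ref{Jto}), each observation contributes a nonnegative amount to the
right side. Let $j$ be the first $t\le n$ with $Y_t>\sqrt n$, and let
$V_n$ be its contribution. Put $V_n=0$ if there is no such $t$.

For fixed $L$, the observations with $|x_t|\le L$ contribute
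$H_n'\II^{(L)}H_n+o_p(1)$, by the law of large numbers and $\hat u\to_p0$.
They do not include $j$ when $n>L^2$. As $L$ is arbitrary,
$H_n'\II Z_n\ge\|H_n\|^2+V_n-o_p(1)$. Equivalently,
\[
\|Z_n\|^2-\|H_n\|^2\ge\|Z_n-H_n\|^2+2V_n-o_p(1).
\]
The bounded variable $\arctan\|Z_n\|^2-\arctan\|H_n\|^2$ has mean tending
to zero, and its negative part tends to zero in probability. So it tends
to zero in probability. By tightness,
\begin{equation}\label{contra}
H_n-Z_n\to_p0,\qquad V_n\to_p0 .
\end{equation}

Suppose (\ref{T}) fails. Along a subsequence $nP(Y_1>\sqrt n)$ is bounded
away from zero, and so is the probability that $j$ exists. When $j$ exists,
\[
1-\Phi(v_j)\le Cw(v_j)\le\frac Cn\max_{t\le n}w(v_t)|x_t|^2 .
\]
The right side tends to zero a.s., because $\II$ is finite. So the
probability that $j$ exists and is uncensored tends to zero.

By the strong law, Lindeberg's condition for $S_n/\sqrt n$ holds
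conditionally on almost every sequence of regressors. Thus
$Z_n\to_dN(0,\II^{-1})$ conditionally as well. Since $j$ depends only on
the regressors, the event that $j$ exists and $(x_j',0)Z_n\ge3|x_j|$ has
probability bounded away from zero along the subsequence. By
(\ref{contra}), the same is true of the event
\[
D_j=1,\qquad \hat s\le1,\qquad x_j'\hat a\ge2|x_j|/\sqrt n>2(1+v_j).
\]
On this event $v_j>0$ and $v_j(\hat u)\le-2$. Since
$q_j'\hat u=v_j-v_j(\hat u)$, we obtain
\[
V_n=\big[v_j-v_j(\hat u)\big]\int_{v_j(\hat u)}^{v_j}w(v)\,dv\ge4w(0).
\]
This contradicts (\ref{contra}). \qed

For an example, let $P(X>z)=1/z$ for $z\ge1$, and take
$x_t=(1,\log X_t,X_t)'$, $\beta_0=(c,-1,0)'$ and $\sigma_0=1$. Then
$v_t=\log X_t$ and $w(v_t)|x_t|^2$ is bounded, so $\II$ is finite and
nonsingular. However, $P(Y_t>z)$ is of order $1/(z\log z)$. Condition
(\ref{T}) fails, and the Tobit estimator does not have the classical limit.

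Conditions (\ref{F}) and (\ref{T}) hold in two simple cases, in both
models. The first is $E|x_t|^2<\infty$. Every $\theta_0$ is then regular with
\begin{equation}
\mathrm{Avar}(\hat\theta)=\Sigma=\II^{-1},
\end{equation}
which is the result of Wang (2008). The second is a regression on an
intercept and one nonconstant regressor with nonzero slope. Here
$|x_t|\le C(1+|v_t|)$, so $\theta_0$ is regular whatever the distribution
of that regressor.

\end{document}
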